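# Sharp Constants and Round Lower Bounds for Randomly-Stopped Secret Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Li introduced secret keys whose length is a random stopping time. They extracted $H(X)-2$ bits from a common source with one message, and came within a logarithmic gap of $I(X;Y)$ for a correlated source, with no bound on the number of messages. We study how far these results can be improved for finite sources. For a common source and zero error, the optimal constant is $\log(4/3)\approx0.415$ in place of $2$. For correlated sources, the interaction cannot be bounded: for every $r$, there are sources with arbitrarily large mutual information from which no scheme with $r$ messages on average, however long, obtains $2$ bits. When the error probability is unconstrained, $r$ messages achieve the best $r$-level approximation from below of the information density, up to logarithmic terms. We construct sources on which this is optimal, up to terms logarithmic in the bit length of the symbols. We also find the optimal additive constant in the converse bound.

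## I. Introduction

Two parties holding correlated random variables $X$ and $Y$ can turn the correlation into a secret key by talking over a public channel. For long i.i.d. sequences and an eavesdropper who only hears the discussion, the best key rate is $I(X;Y)$, and a single message attains it [1], [2]. One-shot bounds for fixed-length keys appear in [3]. Li and Anantharam [4] showed that a single pair $(X,Y)$ suffices to come within a logarithmic gap of $I(X;Y)$, provided that the key length may vary.

Zhou and Li [5] relaxed the uniformity requirement of [4], asking only that the key be a sequence of fair bits cut off at a random stopping time. When $X=Y$, they achieved average length $H(X)-2$ with zero error and one message. In general, they achieved
$$I(X;Y)-2\log(I(X;Y)+1)-\log\lceil1/\epsilon\rceil-9.04$$
with error probability $\epsilon$, and proved the upper bound $I(X;Y)+\log3+1$. Their general scheme builds on that of [4], and its number of messages is not bounded in terms of $I(X;Y)$ and $\epsilon$.

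In this paper, we determine the best constants in the first and last of these results, and show that the interaction in the general scheme is unavoidable. All sources are finite, and the eavesdropper has no side information.

- **Common source.** The zero-error length $H(X)-\log(4/3)$ is always achievable with one message. No smaller constant works, even with unlimited interaction (Theorem 4).
- **Converse.** The constant $\log3+1$ can be lowered to $1.511\ldots$, and no further (Proposition 2).
- **Bounded interaction.** For every $r$, there are sources with arbitrarily large $I(X;Y)$ on which every scheme with $r$ messages on average has average length below $2$ (Corollary 9). These sources have very large alphabets. Among sources with $d$-bit symbols, the worst-case loss with at most $r\ge2$ messages lies between $d/(2r+2)$ and $d/(2r-2)$, up to logarithmic terms (Corollary 10).

The last results come from matching bounds (Theorems 5 and 7) in terms of
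$$R_r(S):=\max_{s_1,\dots,s_r\ge0}\mathbb E\big[\max(\{0\}\cup\{s_i:s_i\le S\})\big],\qquad R_0(S):=0,$$
evaluated at the information density of the source. This is the revenue of a seller who may name $r$ descending prices to a buyer who takes the first price not exceeding the buyer's value $S$.

As an illustration, suppose that Alice publishes a list of $2^t$ symbols with $X$ hidden at a random position. If the information density is well above $t$, Bob can locate $X$, and its position is a $t$-bit key. If the density is well below $t$, the attempt fails, and Bob can answer with a shorter list of his own. Each message thus names one price. We construct sources on which no scheme can do substantially better than this.

Our first result also sharpens the duality with random number generation noted in [5]. Generating $X$ from fair bits can cost almost $2$ bits more than $H(X)$ [6]. Converting $X$ back into fair bits never loses more than $\log(4/3)$.

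### Other Previous Works

Böcherer and Mathar [7] introduced geometric Huffman coding, which finds the dyadic distribution $q$ minimizing $D(q\|p)$, and bounded the minimum by $1$ bit. We use their merging rule. Lemma 3 improves their bound to the sharp value $\log(4/3)$.

Earlier lower bounds on interaction in key agreement concern the amount of communication needed with few rounds [8]–[11]. Ours allow messages of unlimited length. Our scheme adapts the shrinking lists of [4], with the parties taking turns to propose. A related choice of a few stopping points arises for feedback codes [12]. Lemma 6 is a sparse form of the standard random construction of two-source extractors [13].

### Notations

All logarithms are binary, and $h$ is the binary entropy function. We write $|k|$ for the length of a string $k$, and $k\preceq k'$ if $k$ is a prefix of $k'$. The information density is $\imath(x;y):=\log\frac{p_{XY}(x,y)}{p_X(x)p_Y(y)}$, and $\imath:=\imath(X;Y)$. Constants in $O(\cdot)$ are absolute.

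## II. Randomly-Stopped Secret Key

We recall the model of [5]. A random string $K$ is *randomly stopped* if $\mathbb P(k0\preceq K)=\mathbb P(k1\preceq K)$ for every $k\in\{0,1\}^*$. This property is preserved under mixtures, and implies $\mathbb P(K=k)\le2^{-|k|}$. It holds if $\mathbb P(K=k)=2^{-|k|}$ on a full prefix-free code [5, Prop. 1], including the code consisting of the empty string.

Alice observes $X$, Bob observes $Y$, and each has independent local randomness. Starting with Alice, they alternately send discrete messages $W_1,\dots,W_N$, where the transcript determines when they stop. Write $W:=W^N$. They then output $K_A$ and $K_B$. The scheme *achieves* $(\epsilon,\ell)$ if there is a jointly distributed *ideal key* $K$, randomly stopped given each value of $W$, such that the event $\mathcal A:=\{K_A=K_B=K\}$ satisfies
$$\mathbb P(\mathcal A)\ge1-\epsilon,\qquad\mathbb E[|K|\mathbf 1\{\mathcal A\}]\ge\ell.$$
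Let $\ell^*_\epsilon$ be the supremum of such $\ell$, and let $\ell^*_{\epsilon,r}$ be the supremum over schemes with $N\le r$. The value $\epsilon=1$ leaves the error probability unconstrained.

We use the standard rectangle property. Every partial or complete transcript $w$ has probability $a_w(x)b_w(y)$ on inputs $(x,y)$, and a message changes only its sender's factor. Given $(X,Y,W)$, the outputs are independent, and the law of each depends only on $W$ and its owner's symbol. Together with [2, Lemma 2.2], this gives
$$I(K_A;K_B|X,W)=I(K_A;K_B|Y,W)=0,\qquad I(K_A;K_B|W)\le I(X;Y).\tag1$$
Conditioning on an additional discrete variable $Z$ raises a mutual information by at most $H(Z)$.

**Lemma 1.** *Let $Z$ be a discrete random variable that equals $\bot$ exactly when $\mathcal A$ fails. Then*
$$\mathbb E[|K|\mathbf 1\{\mathcal A\}]\le\sum_{z\ne\bot}p_Z(z)\Big(\log\frac1{p_Z(z)}+H(K|W,Z=z)\Big).$$

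*Proof.* Since $p_{K,Z|W}(k,z|w)\le2^{-|k|}$, we have
$$|K|\le-\log p_{Z|W}(Z|W)-\log p_{K|W,Z}(K|W,Z).$$
Take the expectation on $\{Z=z\}$, apply the concavity of $-u\log u$ to the first term, and sum over $z\ne\bot$. ∎

Let $g(s):=h(s)+s\log(1/s)$. Its maximum is $1.511\ldots$, attained where $1-s=es^2$.

**Proposition 2.** *For every $\epsilon\in[0,1]$,*
$$\sup_{p_{XY}}\big(\ell^*_\epsilon-I(X;Y)\big)=\max_{1-\epsilon\le s\le1}g(s).$$

*Proof.* Let $s=\mathbb P(\mathcal A)$. Since the three keys coincide on $\mathcal A$,
$$sH(K|W,\mathcal A)\le I(K_A;K_B|W,\mathbf 1\{\mathcal A\})\le I(X;Y)+h(s).\tag2$$
Lemma 1, with $Z$ constant on $\mathcal A$, gives $\ell\le I(X;Y)+g(s)$.

For tightness, let $s=M2^{-L}\in(0,1)$ with $M\ge2$. Let $X$ be uniform on $M$ strings of length $L$. Let $Y=X$ with probability $s$, and let $Y$ be uniform on the other $M-1$ strings otherwise. The parties output $X$ and $Y$ without discussion.

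Put $K=X$ if $X=Y$. Otherwise, draw $K$ uniformly from the $2^L-M$ unused strings. Then $K$ is uniform on $\{0,1\}^L$, so $(1-s,sL)$ is achieved, and
$$sL-I(X;Y)=g(s)-(1-s)\log\frac M{M-1}.$$
For $\epsilon>0$, let $M\to\infty$ with $s\ge1-\epsilon$ approaching the maximizer. For $\epsilon=0$, use a constant source. ∎

## III. Common Randomness Model

Let $X=Y$ have a positive distribution $p$ on $\{1,\dots,m\}$. A distribution is *dyadic* if its nonzero probabilities are powers of two. The set $\mathcal D$ of dyadic distributions on $m$ symbols is finite. Put
$$\gamma_m:=1+4^{-1}+\dots+4^{1-m}=\tfrac43(1-4^{-m}).$$
The following lemma plays the role of Kraft's inequality.

**Lemma 3.** *Suppose that $v\in\mathbb R^m$ satisfies*
$$\sum_xq(x)v(x)\ge H(q)\quad\text{for all }q\in\mathcal D.\tag3$$
*Then $\sum_x2^{-v(x)}\le\gamma_m$. The vector $v(x)=2(x-1)$ satisfies (3) and gives equality.*

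*Proof.* For a positive vector $u$, define
$$\log\Psi(u):=\max_{q\text{ dyadic}}\sum_xq(x)\log\frac{u(x)}{q(x)},\qquad\Phi(u):=\sum_xu(x)+\tfrac13\min_xu(x).$$
We first show $\Phi(u)\le\frac43\Psi(u)$ by induction on the dimension. In dimension one there is equality.

Let $a\ge b$ be the two smallest entries of $u$. As in [7], form $u'$ by replacing them with the single entry
$$a'=\begin{cases}a,&a\ge4b,\\2\sqrt{ab},&a<4b.\end{cases}$$
A dyadic distribution for $u'$ yields one for $u$ with the same objective value: give the mass of $a'$ to $a$ in the first case, and split it equally between $a$ and $b$ in the second. Hence $\Psi(u')\le\Psi(u)$.

Every entry of $u'$ is at least $a$, so
$$\Phi(u')-\Phi(u)\ge a'-a-b+\frac{a-b}3=\begin{cases}\frac13(a-4b),&a\ge4b,\\[2pt]\frac23(\sqrt a-\sqrt b)(2\sqrt b-\sqrt a),&a<4b.\end{cases}$$
Both expressions are nonnegative, which completes the induction.

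Now let $u=2^{-v}$, so that (3) says $\Psi(u)\le1$. If $\min u\ge4^{1-m}$, then $\sum_xu(x)\le\frac43-\frac13 4^{1-m}=\gamma_m$. Otherwise, delete a smallest entry, which cannot increase $\Psi$. Induction on $m$ gives $\sum_xu(x)\le\gamma_{m-1}+4^{1-m}=\gamma_m$. For $m=1$, the bound is just $\Psi(u)\le1$.

Finally, we verify (3) for $v(x)=2(x-1)$, by induction on the support size of $q$. Point masses are immediate. Otherwise, sort $q$ in decreasing order, which cannot increase the left side. The last two nonzero probabilities are equal, say to $\theta/2$. Merging the last into its predecessor leaves a dyadic distribution and lowers both sides of (3) by $\theta$. ∎

**Theorem 4.** *For $X=Y\sim p$,*
$$\ell^*_0=\ell^*_{0,1}=\max\Big\{\sum_{q\in\mathcal D}\lambda_qH(q):\ \lambda\ge0,\ \sum_{q\in\mathcal D}\lambda_qq=p\Big\}\ \ge\ H(X)-\log\gamma_m.\tag4$$
*The inequality is an equality for $p(x)\propto4^{-x}$. Hence the supremum of $H(X)-\ell_0^*$ over finite common sources is $\log(4/3)$.*

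*Proof.* The linear program is feasible, since point masses are dyadic. Given a feasible $\lambda$, use the coding step of [5, Thm. 6]. Alice announces $q$ with probability $\lambda_qq(X)/p(X)$. Both parties output the codeword of $X$ in a full prefix-free code with lengths $-\log q(x)$. Given the announcement, $X$ has law $q$, so this achieves $(0,\sum_q\lambda_qH(q))$.

By duality, the maximum in (4) equals the minimum of $\mathbb E[v(X)]$ over vectors $v$ satisfying (3). For each such $v$, the log-sum inequality and Lemma 3 give
$$\mathbb E[v(X)]\ge H(X)-\log\sum_x2^{-v(x)}\ge H(X)-\log\gamma_m.$$
Both steps are equalities for $v(x)=2(x-1)$ and $p(x)\propto4^{-x}$.

It remains to show that every zero-error scheme has $\mathbb E[|K|]\le\mathbb E[v(X)]$ whenever $v$ satisfies (3). By (1), $K=K_A=K_B$ is a function of $(X,W)$. Condition on $W=w$. For each of the finitely many values $k$ of $K$, let $x_k$ minimize $v$ among the symbols that produce $k$. These symbols are distinct, and $v(X)\ge v(x_K)$.

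Consider the tree of all prefixes of values of $K$. Mark each node $k$ independently with probability $\mathbb P(K=k\mid k\preceq K)$. If this probability is below one, then both children of $k$ are in the tree. Follow fair bits from the root to the first marked node. Since $K$ is randomly stopped, this node has the law of $K$.

Given the marks, the possible stopping nodes form a full prefix-free code $\mathcal C$ inside the support of $K$. Applying (3) to $q(x_k)=2^{-|k|}$, $k\in\mathcal C$, gives
$$\sum_{k\in\mathcal C}2^{-|k|}v(x_k)\ge\sum_{k\in\mathcal C}2^{-|k|}|k|.$$
Averaging over the marks and over $w$ completes the proof. ∎

For example, $p=(4/5,1/5)$ yields exactly $2/5$ of a bit, which is $H(X)-\log(5/4)$. A basic optimal solution of (4) has at most $m$ nonzero weights, so Alice needs at most $m$ possible messages. We do not claim the $O(m\log m)$ running time or the two-bit message entropy of the scheme in [5].

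## IV. Correlated Randomness Model

We now give a scheme with a prescribed number of messages.

**Theorem 5.** *Let $r\ge1$, $\epsilon\in(0,1]$ and $R:=R_r(\imath)$. For every finite source,*
$$\ell^*_{\epsilon,r+1}\ge R-2\log\frac{R+1}\epsilon-3\log r-9.$$
*For $\epsilon=1$, the same bound holds for $\ell^*_{1,r}$.*

*Proof.* Let $c:=\lceil\log(2r(R+1)/\epsilon)\rceil$. Take prices $s_i$ attaining $R$, form the integers $\lfloor s_i\rfloor-c$, and discard negative and repeated values. If none remain, the claimed bound is negative. Otherwise, call them $t_1>t_2>\cdots$. We write the proof for $r$ remaining values, as the same estimates hold for fewer.

Let $\sigma$ be the first $i$ with $\imath\ge t_i+c$. If there is none, put $\sigma=\infty$ and $t_\infty=0$. Then
$$R-c-1\le\mathbb E[t_\sigma]\le R.\tag5$$

*The scheme.* Alice draws a uniform index $U\in\{0,1\}^{t_1}$. She forms a list $(\bar X_u)$ with $\bar X_U=X$, filling the other positions with i.i.d. decoys from $p_X$. Bob likewise forms $V$ and $(\bar Y_v)$.

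*Offer* $i$ is made by Alice for odd $i$, and by Bob for even $i$. It consists of the speaker's list and the last $t_1-t_i$ bits of the speaker's index. Let $J_i$ be the first $t_i$ bits of that index. Call the $2^{t_i}$ entries that match the revealed bits *live*.

A live entry *passes* if its information density with the listener's symbol is at least $t_i+c$. If some entry passes, the listener accepts, and uses the first such entry to estimate $J_i$. Otherwise, the listener rejects and, if $i<r$, includes offer $i+1$ in the same message. If all offers are rejected, both keys are empty.

Let $L_i$ be the content of offers $1,\dots,i$, defined whether or not they are sent. Let $F$ be the event that a live decoy passes in at least one of the $r$ offers. By Markov's inequality, each decoy in offer $i$ passes with probability at most $2^{-t_i-c}$. Hence
$$\mathbb P(F|X,Y)\le r2^{-c}\le\frac\epsilon{2(R+1)}.\tag6$$
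On $E_i:=F^c\cap\{\sigma=i\}$, offer $i$ is the first to be accepted, and $J_i$ is recovered correctly.

On accepting offer $i$, the listener runs Theorem 4 for the law of $J_i$ given $(L_i,E_i)$, using the estimate as input. The resulting message is attached to the acceptance, and both parties output their codewords. Undefined cases are handled arbitrarily.

Let $K$ be the common codeword on $\bigcup_iE_i$, and empty elsewhere. Given $W$, its law is a mixture of randomly-stopped laws. The scheme uses at most $r+1$ messages and errs only on $F$.

For $\epsilon=1$, the last reply can be omitted. The speaker of offer $r$ attaches the message of Theorem 4 to that offer, computing it from $J_r$. In both versions,
$$\mathbb E[|K|\mathbf 1\{\mathcal A\}]\ge\sum_i\mathbb P(E_i)H(J_i|L_i,E_i)-\log\tfrac43.\tag7$$

*The entropy.* Let $Q$ be the law of the lists and indices when $X$ and $Y$ are independent with their given marginals. Under $Q$, $J_i$ is uniform and independent of $L_i$. The true law has density $2^{\imath(\bar X_U;\bar Y_V)}$ with respect to $Q$.

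Suppose that $i\ge2$ and that Alice makes offer $i$. The other case is symmetric. The pair $(L_i,J_i)$ determines $X$, and leaves $2^{t_{i-1}}$ values of $V$, equally likely under $Q$. On $E_i$ we have $\imath<t_{i-1}+c$. Therefore
$$\mathbb P(L_i=l,J_i=j,E_i)\le Q(l,j)\,\Gamma(l,j),$$
where
$$\Gamma:=2^{-t_{i-1}}\sum_{v\text{ live in offer }i-1}2^{\imath(X;\bar Y_v)}\mathbf 1\{\imath(X;\bar Y_v)<t_{i-1}+c\}.$$
For $i=1$, the same inequality holds with $\Gamma=1$.

The true entry contributes at most $2^c$ to $\Gamma$. Given $(X,Y)$, the decoys contribute at most $1$ in expectation. By (6), $\mathbb P(E_i)\ge\mathbb P(\sigma=i)/2$, so $\mathbb E[\Gamma|E_i]\le2^{c+2}$. Jensen's inequality now gives
$$t_i-H(J_i|L_i,E_i)\le D(p_{L_i,J_i|E_i}\|Q_{L_i,J_i})\le c+2+\log\frac1{\mathbb P(E_i)}.$$
By (5) and (6), $\sum_i\mathbb P(E_i)t_i\ge R-c-\frac32$. Thus (7) is at least $R-2c-\frac72-\log(r+1)-\log\frac43$. Substituting $c$ gives the result. ∎

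## V. A Lower Bound on Interaction

Fix $n\ge32$, and put
$$c:=\lceil5\log n\rceil+5,\qquad d:=n+c\le2n.$$
Let $T$ have an arbitrary law $\mu$ on $\{0,\dots,n\}$. Neither party observes $T$. Let $X$ be uniform on $\{0,1\}^d$ and independent of $T$.

- If $T=0$, then $Y$ is uniform on $\{0,1\}^d$ and independent of $X$.
- If $T=t\ge1$, then $Y=\pi_{t,J}(X)$, where $J$ is independent and uniform on $\{1,\dots,2^{d-t}\}$, and the $\pi_{t,j}$ are fixed permutations of $\{0,1\}^d$.

Write $P_t$ for probabilities at level $T=t$, and $Q:=P_0$. For $t\ge1$, the density of $(X,Y)$ under $P_t$ with respect to $Q$ is
$$\phi_t(x,y)=2^t\,|\{j:\pi_{t,j}(x)=y\}|.$$
Both marginals are uniform at every level. Hence
$$T+\log\mu(T)\le\imath\le d,\qquad I(X;Y)\ge\mathbb E[T]-H(T).\tag8$$
We choose the permutations by the following lemma, proved in the appendix.

**Lemma 6.** *There are permutations such that, for every $t\in\{1,\dots,n\}$ and all $\alpha,\beta:\{0,1\}^d\to[0,2^{-t-c}]$ with $\sum_x\alpha(x)\le1$ and $\sum_y\beta(y)\le1$,*
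$$\Big|\sum_{x,y}\alpha(x)\beta(y)(\phi_t(x,y)-1)\Big|\le n^{-2}.$$

Informally, level $t$ looks like independence until one party narrows its symbol down to about $2^t$ candidates. That party must therefore commit to a number of candidates without knowing the level.

**Theorem 7.** *Consider any scheme for this source. Let $\tilde N$ be the number of messages it sends on independent uniform inputs, and assume $\mathbb E[\tilde N]\le n$. If the scheme achieves $(\epsilon,\ell)$ for some $\epsilon$, then*
$$\ell\le\mathbb E[R_{\tilde N}(T)]+H(T)+23\,\mathbb P(T>0)\log n+1.52,$$
*where $R_{\tilde N}(T)$ is the number $R_j(T)$ evaluated at $j=\tilde N$.*

*Proof.* We take $T$ to be conditionally independent of all other variables given $(X,Y)$. For a partial or complete transcript $w$, let $\alpha_w\propto a_w$ and $\beta_w\propto b_w$ be the posteriors of $X$ and $Y$ under $Q$. Define the *price* of message $i$ by
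$$M_i:=\begin{cases}-\log\alpha_{W^i}(X),&i\text{ odd},\\-\log\beta_{W^i}(Y),&i\text{ even}.\end{cases}$$
These definitions do not depend on the level. Fix $t\ge1$. Let $\tau=\tau_t$ be the first $i\le N$ with $M_i<t+c$, or $\infty$ if there is none.

For a transcript $w$ of $j$ messages, let $\tilde\alpha_w$ be the restriction of $\alpha_w$ to those $x$ for which all of Alice's prices along $w$ are at least $t+c$. Define $\tilde\beta_w$ similarly. Then
$$P_t(X=x,Y=y,W^j=w,\tau>j)=Q(w)\,\tilde\alpha_w(x)\tilde\beta_w(y)\,\phi_t(x,y).\tag9$$
Under $Q$, the same formula holds without $\phi_t$.

A party's posterior changes only when that party speaks, and initially equals $2^{-d}\le2^{-t-c}$. So $\tilde\alpha_w$ and $\tilde\beta_w$ satisfy the hypotheses of Lemma 6. They still do after multiplication by functions with values in $[0,1]$.

*Step 1: the first low price has almost the same law as under independence.* We claim that, for every $[0,1]$-valued function $\psi$,
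$$\big|\mathbb E_{P_t}[\psi(\tau,M_\tau);\tau<\infty]-\mathbb E_Q[\psi(\tau,M_\tau);\tau<\infty]\big|\le1/n.\tag{10}$$
Fix an incomplete transcript $w$ of $j$ messages, and suppose that Alice speaks next. Let $\bar\psi(x)$ be the expectation of $\psi(j+1,M_{j+1})\mathbf 1\{M_{j+1}<t+c\}$ over her next message, given $x$ and $w$. It depends on neither $y$ nor the law of the inputs.

By (9), the event $\{W^j=w,\tau=j+1\}$ contributes
$$Q(w)\sum_{x,y}\bar\psi(x)\tilde\alpha_w(x)\tilde\beta_w(y)(\phi_t(x,y)-1)$$
to the difference in (10). This has absolute value at most $Q(w)n^{-2}$. The same holds when Bob speaks next. The sum of $Q(w)$ over all incomplete transcripts is $\mathbb E[\tilde N]\le n$, which proves (10).

*Step 2: without a low price, agreement is confined to a few keys.* For a complete transcript $w$, call $k$ *popular* if $Q(K_A=k|W=w)>1/n$. There are fewer than $n$ popular strings. Greedily partition the other strings into at most $n+1$ groups $G$, each with $Q(K_A\in G|W=w)\le2/n$.

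Apply Lemma 6 to $\tilde\alpha_w(x)\mathbb P(K_A\in G|x,w)$ and $\tilde\beta_w(y)\mathbb P(K_B\in G|y,w)$. This gives
$$P_t(W=w,\tau=\infty,K_A\in G,K_B\in G)\le Q(w)\Big(\frac2nQ(K_B\in G|W=w)+\frac1{n^2}\Big).$$
Summing over $G$ and $w$,
$$P_t(\tau=\infty,\ K_A=K_B\text{ is not popular})\le4/n.\tag{11}$$

*Step 3: the entropy at level $t$.* Let $Z'=\bot$ outside $\mathcal A$. On $\mathcal A$, let
$$Z'=\begin{cases}(\tau,\lceil M_\tau\rceil),&\tau\le n^2,\\\mathsf{popular},&\tau=\infty\text{ and }K\text{ is popular},\\\mathsf{bad},&\text{otherwise}.\end{cases}$$
This variable takes at most $n^4$ values. By (10) and Markov's inequality,
$$P_t(n^2<\tau<\infty)\le Q(N>n^2)+1/n\le2/n.$$
With (11), this gives $P_t(Z'=\mathsf{bad})\le6/n$.

With all entropies computed under $P_t$, define
$$\Lambda_t:=\sum_{z\ne\bot}P_t(z)\Big(\log\frac1{P_t(z)}+H(K|W,Z'=z)\Big).$$
The logarithmic terms sum to at most $H(Z')\le4\log n$. The label $\mathsf{popular}$ has $H(K|W,Z'=z)\le\log n$.

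For the other labels, let $S_z=Y$ if $z=(i,m)$ with $i$ even, and let $S_z=X$ otherwise. Then
$$H(K|W,Z'=z)\le H(S_z|W,Z'=z)+H(K|S_z,W,Z'=z).$$
If $z=(i,m)$, then $S_z$ has $Q$-posterior at least $2^{-m}$ after message $i$. Given $W$, there are at most $2^m$ such symbols, so the first term is at most $m$. If $z=\mathsf{bad}$, it is at most $d\le2n$.

The keys coincide on all these labels. By (1), applied at level $t$, the second terms have weighted sum at most
$$I(K_A;K_B|X,W,Z')+I(K_A;K_B|Y,W,Z')\le2H(Z')\le8\log n.$$
Finally, $0\le M_\tau\le2n$ when $\tau<\infty$. So (10) bounds the change in $\mathbb E[M_\tau;\tau<\infty]$ from $Q$ to $P_t$ by $2$. Rounding the price up adds at most $1$, and the label $\mathsf{bad}$ adds at most $12$. Altogether,
$$\Lambda_t\le\mathbb E_Q[M_{\tau_t};\tau_t<\infty]+13\log n+15.\tag{12}$$

*Step 4: averaging over the level.* At level $0$, take $Z'$ constant on $\mathcal A$, and define $\Lambda_0$ in the same way. Since the inputs are independent, (2) gives $\Lambda_0\le\max g<1.52$. Apply Lemma 1 with $Z=(T,Z')$ on $\mathcal A$ to obtain
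$$\ell\le H(T)+\sum_t\mu(t)\Lambda_t.$$

Fix a realization of $(M_1,\dots,M_N)$ under $Q$, and use the $N$ prices $\max(M_i-c,0)$ in the definition of $R_N(T)$. If $\tau_t<\infty$, the price with index $\tau_t$ is at most $t$. Hence
$$\sum_{t\ge1}\mu(t)M_{\tau_t}\mathbf 1\{\tau_t<\infty\}\le R_N(T)+c\,\mathbb P(T>0).$$
Take the expectation under $Q$ and use (12). The result follows from $13\log n+15+c\le23\log n$. ∎

The first consequence is that Theorem 5 is tight for an essentially arbitrary bounded information spectrum.

**Corollary 8.** *For every law of $T$ on $\{0,\dots,n\}$, the source above satisfies $\mathbb E|\imath-T|=O(\log n)$. Simultaneously for all $1\le r\le n$,*
$$\ell^*_{1,r}=R_r(T)+O(\log n)=R_r(\imath)+O(\log n).$$

*Proof.* By (8), $\imath\ge T-2\log n$ except with probability at most $(n+1)/n^2$. Lowering the optimal prices for $T$ by $2\log n$ gives $R_r(T)\le R_r(\imath)+2\log n+2$. Theorem 5 gives $R_r(\imath)\le\ell^*_{1,r}+O(\log n)$.

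A scheme with at most $r$ messages can be stopped after $r$ messages on all inputs. So Theorem 7 gives $\ell^*_{1,r}\le R_r(T)+O(\log n)$, and the three quantities agree within $O(\log n)$.

The prices $2,4,\dots,2n$ show that $I(X;Y)\le R_n(\imath)+2$. Since $R_n(T)=\mathbb E[T]$, it follows that $I(X;Y)\le\mathbb E[T]+O(\log n)$. By (8), $\mathbb E|\imath-T|\le I(X;Y)-\mathbb E[T]+2H(T)=O(\log n)$. ∎

**Corollary 9.** *For every $r\ge1$ and $I_0>0$, there is a finite source with $I(X;Y)\ge I_0$ on which every scheme with $\mathbb E[N]\le r$ has $\ell<2$, whatever its error probability.*

*Proof.* We use a truncated equal-revenue distribution, familiar from auction theory. Let $n=4^b$ and $\theta=1/(10r)$. Put $\mathbb P(T=2^j)=\theta2^{-j}$ for $b<j\le2b$, and let $T=0$ otherwise. Then
$$\mathbb E[T]=\theta b,\qquad\mathbb P(T>0)\le\theta2^{-b},\qquad R_j(T)\le jR_1(T)\le2\theta j.$$
Since $\mathbb P(T=0)\ge1/2$, we have $\mathbb E[\tilde N]\le2r$, and so $\mathbb E[R_{\tilde N}(T)]\le0.4$.

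As $b\to\infty$, both $H(T)$ and $\mathbb P(T>0)\log n$ tend to zero. Theorem 7 gives $\ell\le1.92+o(1)$, while (8) gives $I(X;Y)\ge\theta b-o(1)$. ∎

The alphabets in this example are doubly exponential in $rI_0$. For a given alphabet size, the loss is as follows.

**Corollary 10.** *Let $2\le r\le d$ be integers and let $\epsilon\in(0,1]$. Taking the supremum over sources with alphabets of size at most $2^d$,*
$$\frac d{2(r+1)}-O(\log d)\le\sup\big(I(X;Y)-\ell^*_{\epsilon,r}\big)\le\frac d{2(r-1)}+O\Big(\log\frac d\epsilon\Big).$$

*Proof.* For the lower bound, we may assume that $d$ is large. Choose $n=d-O(\log d)$ so that our source fits in the alphabets. If $r>n$, Proposition 2 suffices. Otherwise, let $T$ be uniform on $\{0,\dots,n\}$, so that $I(X;Y)\ge n/2-\log(n+1)$.

Any $r$ prices divide $[0,1]$ into at most $r+1$ intervals. A uniform variable on $[0,1]$ loses half the sum of their squared lengths, which is at least $1/(2r+2)$. Since $T$ is stochastically dominated by a uniform variable on $[0,n+1]$, we get $R_r(T)\le\frac{(n+1)r}{2(r+1)}$. Now apply Theorem 7.

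For the upper bound, $\imath\le-\log p_X(X)$ implies $\mathbb P(\imath>d+u)\le2^{-u}$. Hence $\mathbb E[\min(\imath,d)]\ge I(X;Y)-\log e$. Use the $r-1$ prices $(i-\xi)d/(r-1)$, $1\le i\le r-1$, with $\xi$ uniform on $[0,1]$. Averaging over $\xi$ gives
$$R_{r-1}(\imath)\ge I(X;Y)-\log e-\frac d{2(r-1)}.$$
Since also $R_{r-1}(\imath)\le H(X)\le d$, Theorem 5 completes the proof. ∎

Thus, for fixed $\epsilon$, $\Theta(d/\log d)$ messages are necessary and sufficient to guarantee a gap of $O(\log d)$ on all $d$-bit sources.

The lower bounds on interaction also apply to the model of [4]. A scheme there with distance $\epsilon$ and expected length $L$ achieves $(\epsilon,(1-\epsilon)L)$ here, by coupling its keys, for each length, to a uniform key independent of $W$.

## VI. Conclusion

For randomly-stopped keys from a finite common source, the optimal worst-case zero-error loss is $\log(4/3)$. For correlated sources, no bound on the expected number of messages guarantees even two bits, however large the mutual information is. The quantity $R_r(\imath)$ describes what $r$ messages can guarantee, up to logarithmic terms and one extra message to control the error. This is a worst-case description: Theorem 4 shows that particular sources can do better. We have not optimized the logarithmic terms.

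## Appendix: Proof of Lemma 6

Fix $t$, and choose the $2^{d-t}$ permutations independently and uniformly. Let $\kappa:=2^{t+c}$. The admissible functions form a polytope whose vertices are $\mathbf 1_A/\kappa$ with $|A|\le\kappa$. By bilinearity, it suffices to consider $\alpha=\mathbf 1_A/\kappa$ and $\beta=\mathbf 1_B/\kappa$.

Put
$$S:=\sum_j|\pi_{t,j}(A)\cap B|,\qquad\nu:=\mathbb E[S]=2^{-t}|A||B|\le\kappa2^c.$$
The sum in the lemma equals $(S-\nu)/(\kappa2^c)$.

The summands of $S$ are independent hypergeometric variables. By [14, Thm. 4], their moment generating functions are at most those of the corresponding binomial variables. Bernstein's bound therefore applies:
$$\mathbb P(|S-\nu|\ge u)\le2\exp\Big(-\frac{u^2}{2(\nu+u/3)}\Big).$$
Take $u=n^{-2}\kappa2^c$. Since $2^c\ge32n^5$, the right side is at most $2e^{-12n\kappa}$.

There are at most $(2^d+1)^{2\kappa}\le e^{5n\kappa}$ pairs $(A,B)$. By the union bound, some choice of permutations works for all of them. Make this choice separately for each $t$. ∎
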